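# The Price of Lossless Deterministic Warm Starting in Zero-Sum Matrix Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown and Sandholm (2016) showed that Counterfactual Regret Minimization can be warm started losslessly, from a strategy profile of unknown origin, with one traversal of the game. They suggested that faster algorithms might admit similar warm starts. We determine, up to logarithmic factors, how far this can go for deterministic methods that access an $n\times n$ zero-sum game with bounded payoffs through traversals, that is, matrix-vector products.

Suppose that a warm start has an overhead of $K$ traversals and stays lossless when repeated. We prove that the exploitability guaranteed after $T\ge K$ traversals is $\tilde\Omega(1/(T\sqrt K))$, once $n$ exceeds a fixed polynomial in $T$. This holds even if arbitrary untrusted data accompanies the strategies. For every $K\ge3$, we give a method that uses only the strategies and matches the bound up to logarithmic factors in $n$ and $T$. Thus constant overhead permits the rate $1/T$ and no better exponent. At the optimal cold-start rate $T^{-3/2}$, the overhead is nearly the cost of starting over.

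## Introduction

Large two-player zero-sum games are usually solved by iterative algorithms such as *Counterfactual Regret Minimization (CFR)* (Zinkevich et al. 2007). A good strategy is often available before the run begins, and one would like to avoid repeating the work it represents.

Brown and Sandholm (2016) achieved this for CFR. Their method inspects a strategy profile, credits it with some number $T$ of iterations, and continues as if those iterations had been performed. It has three attractive properties. It is *cheap*, since the inspection takes one traversal. It is *agnostic*, since it assumes nothing about the source of the profile. It is *lossless*, since the result of $T$ iterations is credited with all $T$ of them. They closed by suggesting that algorithms with better convergence bounds than CFR's $O(1/\sqrt T)$ could be warm started in a similar way.

The best convergence bound for matrix games is now known. The excessive gap technique (Nesterov 2005) and mirror prox (Nemirovski 2004) reach exploitability $\tilde O(1/T)$ in $T$ traversals. Karmarkar, O'Carroll, and Sidford (2025; 2026) improved this to $\tilde O(T^{-3/2})$. Following work of Hadiji et al. (2023), Kornowski and Shamir (2026) proved a matching lower bound for deterministic algorithms in large games. A preprint of Wu and Fang (2026) extends it to randomized algorithms. Can an optimal algorithm have a warm start with all three properties?

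We show that for deterministic methods it cannot. In large games, an agnostic and lossless warm start with overhead $K\le T$ limits the convergence bound to $\tilde\Omega(1/(T\sqrt K))$. We also construct a strategy-based method that attains this rate for every $K\ge 3$. The suggestion of Brown and Sandholm therefore holds up to the rate $1/T$. Beyond that rate, each further factor in accuracy costs its square in overhead.

To our knowledge, the best earlier lower bound covering all such methods is the general $\tilde\Omega(T^{-3/2})$. Ours is larger by a factor of about $\sqrt{T/K}$. Bounds of order $1/T$ are known for the average play of learning dynamics (Daskalakis, Deckelbaum, and Kim 2015; Tsuchiya 2026), but they do not constrain a solver that may output any profile. Memory lower bounds in optimization (Marsden et al. 2022) limit how much an algorithm stores. We allow unlimited storage and limit only the traversals spent checking what was stored. In this respect our setting resembles incrementally verifiable computation (Valiant 2008; Goldwasser and Kalai 2026), without randomness or cryptography.

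The lower bound also applies to convergence proofs. An inductive invariant that can be checked deterministically with a constant number of traversals cannot establish an exponent better than that of $1/T$ in large games.

The next section defines warm-start schemes. We then present the lower bound and its consequences, followed by the matching algorithm. The longer proofs are in the appendix.

## Background and Notation

A *game* is a matrix $A\in[-1,1]^{n\times n}$. A *strategy* is a probability vector in $\mathbb R^n$, and a *profile* is a pair of strategies $\sigma=(x,y)$. Player 1 receives $x^\top Ay$ and Player 2 receives its negative. The *exploitability* of $\sigma$ is

$$\operatorname{gap}_A(\sigma)=\max_i\,(Ay)_i-\min_j\,(A^\top x)_j .$$

If $A$ is skew-symmetric, then $\min_j(A^\top x)_j\le x^\top Ax=0$, and so

$$\operatorname{gap}_A(x,y)\ge\max_i\,(Ay)_i. \tag{1}$$

A *traversal* takes any $x,y\in\mathbb R^n$ and returns $Ay$ and $A^\top x$. When $x$ and $y$ are strategies, this is the information gathered by one iteration of CFR. Algorithms know $n$ and access $A$ only through traversals. Other computation is free and exact.

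We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1$ for the all-ones vector. Tildes hide factors polylogarithmic in $n$ and $T$.

### Warm-Start Schemes

A *checkpoint* $c$ is any data that includes a profile $\sigma(c)$. It may also contain regrets, a model of the game, or the claimed history of a whole run.

**Definition 1.** A *warm-start scheme* with *overhead* $K$ and *bound* $\epsilon(\cdot)$ consists of a checkpoint $c_0$ and two deterministic procedures, defined for integers $T\ge0$ and $T'\ge1$.

- $\mathrm{Test}(c,T)$ uses at most $K$ traversals and decides whether to *accept $c$ at $T$*.
- $\mathrm{Run}(c,T,T')$ uses at most $T'+K$ traversals and returns a checkpoint $c'$.

The following must hold in every game $A$.

1. *Cold start.* The checkpoint $c_0$ is accepted at $0$.
2. *Convergence.* If $c$ is accepted at $T$, then $\operatorname{gap}_A(\sigma(c'))\le\epsilon(T+T')$.
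3. *Losslessness.* If $c$ is accepted at $T$, then $c'$ is accepted at $T+T'$.

The scheme is *strategy-based* if a checkpoint is just a profile.

Conditions 2 and 3 apply to every accepted checkpoint, which is what makes the scheme agnostic. The extra $K$ traversals allowed to Run let it rebuild internal state or repeat lost work.

The method of Brown and Sandholm (2016) is a strategy-based scheme with $K=1$. Let $u_i(a,\sigma_{-i})$ be the payoff of Player $i$'s action $a$ against $\sigma$. With payoff range 2, their test asks for substitute values $v_1,v_2$ such that $v_1+v_2\le0$ and

$$T\sum_a\big(u_i(a,\sigma_{-i})-v_i\big)_+^2\le 4n\qquad(i=1,2).$$

Run initializes the regrets to $T(u_i(a,\sigma_{-i})-v_i)$, performs $T'$ iterations of regret matching (Hart and Mas-Colell 2000), and returns the combined average profile. Each iteration adds at most $4n$ to a player's sum of squared positive regrets. Hence the output passes the test at $T+T'$, with $v_i$ replaced by its weighted average with the new payoffs. The resulting bound is $\epsilon(T)=4\sqrt{n/T}$.

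Their losslessness corollary is stated for a run that starts from scratch. Condition 3 is its repeatable form, which is what justifies warm starting on every iteration, as they do in their first experiment.

## Lower Bound for Lossless Warm Starting

We begin with a shortcut that fails. Take any solver with bound $CT^{-3/2}$. Given a profile of that quality, we could run the solver from scratch for $T'$ traversals and return the better of the two profiles. Its exploitability is at most $2^{3/2}C(T+T')^{-3/2}$, so a single warm start loses only a constant factor. However, the output has earned credit $\max\{T,T'\}$ rather than $T+T'$. Many short runs chained in this way accomplish no more than one. The difficulty lies in making progress accumulate.

Now consider a chain of short runs of a true scheme, with a test before each run. Once a test has accepted, an adversary may replace the game by any other game that gives the same answers to that test. The checkpoint is also accepted in the new game. The scheme is therefore obliged to make progress there, whatever the checkpoint says about earlier runs.

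So the adversary never needs one game that explains all its answers. It needs only a game for each short window of answers. Our main construction exploits this freedom.

**Theorem 1.** *Let $m,k\ge1$ be integers and let $n\ge100m^5$. Fix any deterministic rule that chooses a query $y_t\in\mathbb R^n$ from the earlier answers $a_1,\dots,a_{t-1}\in\mathbb R^n$. There are answers $a_1,\dots,a_m$ and skew-symmetric games $A_1,\dots,A_m$ such that, for every $t\le m$:*

*(i) $A_ty_r=a_r$ whenever $\max\{1,t-k\}\le r\le t$;*

*(ii) if $y_t$ is a strategy, then*
$$\max_i\,(A_ty_t)_i\ge\frac1{4000\,m\sqrt k\,\ln^2n}.$$

We describe the idea here and give the proof in the appendix. The starting point is a resisting oracle (Nemirovski and Yudin 1983) of the kind used by Kornowski and Shamir (2026). Each query adds a link of strength $\beta$ to a telescoping chain of projected random vectors. This keeps every queried strategy exploitable by about $\beta/m$. The $m$ links produce payoffs of size about $\beta\sqrt m$. Bounded payoffs thus force $\beta\approx m^{-1/2}$, which gives the known bound $m^{-3/2}$.

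Our adversary also erases. It continually shrinks the part of the matrix that the last $k$ queries cannot detect. What remains is about as large as $k$ links, so it can afford $\beta\approx k^{-1/2}$.

Erasing controls only the typical payoff. The queries may be designed to preserve and enlarge particular entries, and their answers must be kept exactly. We handle this by erasing in small steps and retiring any two actions whose mutual payoff becomes large. A concentration bound that holds simultaneously for all matchings of actions shows that few actions are ever retired.

We now derive the main result.

**Theorem 2.** *Let $1\le K\le T$ and $n\ge n_0:=100(12T)^5$. Every warm-start scheme for $n\times n$ games with overhead $K$ has*

$$\epsilon(T)\ge\frac1{140000\,T\sqrt K\,\ln^2n_0}.$$

*Proof.* We may assume $n=n_0$. A scheme for larger games yields one for smaller games by duplicating an action of each player. This preserves exploitability, and each traversal is simulated by one traversal.

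Let $J=\lceil T/K\rceil$ and $T_j=\min\{jK,T\}$. We define a query rule. For $j=0,\dots,J-1$, it simulates $\mathrm{Test}(c_j,T_j)$. Whatever the verdict, it then simulates $\mathrm{Run}(c_j,T_j,T_{j+1}-T_j)$ and calls the output $c_{j+1}$. Its last query is Player 2's strategy in $\sigma(c_J)$.

A traversal $(x,y)$ is simulated by querying $y$ and $-x$, since $A^\top x=A(-x)$ in a skew-symmetric game. Using zero queries, we pad each Test to exactly $2K$ queries and each Run to exactly $4K$. If a procedure is undefined on the answers it receives, the rule uses zero queries and the output $c_0$. The total number of queries is $m=6KJ+1\le12T$. Apply Theorem 1 with $k=8K$.

We claim that every simulated test accepts. The answers to the first test come from a single game, so it accepts by condition 1. Suppose that test $j$ accepts, where $j<J-1$. Test $j$, run $j$, and test $j+1$ occupy $8K$ consecutive queries. By (i), all three are correct executions in one game. Condition 3 in that game shows that test $j+1$ accepts.

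Finally, the last test, the last run, and the last query all agree with $A_m$. Condition 2 gives $\operatorname{gap}_{A_m}(\sigma(c_J))\le\epsilon(T)$. By (1) and (ii), this exploitability is at least $1/(4000\cdot12T\sqrt{8K}\ln^2n_0)$. □

The proof produces one game and one accepted checkpoint from which the warm-started run has the stated exploitability. It does not assert that an uninterrupted run from scratch is slow. Matrix games are extensive-form games with one information set per player, so the theorem also limits traversal-based schemes for general extensive-form games.

Rearranging gives the overhead needed for any rate faster than $1/T$.

**Corollary 1.** *If a warm-start scheme has $\epsilon(T)\le CT^{-\alpha}$ for some $T$ with $n\ge100(12T)^5$, then its overhead satisfies*

$$K\ge\min\left\{T,\ \Omega\!\left(\frac{T^{2\alpha-2}}{C^2\ln^4(2T)}\right)\right\}.$$

*In particular, $\epsilon(T)=\tilde O(T^{-3/2})$ requires $K=\tilde\Omega(T)$.*

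The next consequence concerns algorithms that were never intended to be warm started.

**Corollary 2.** *Consider a deterministic algorithm that starts from a fixed state and uses one traversal per iteration. Suppose a predicate of the game, the state, and the iteration number $t$ can be decided deterministically with $K$ traversals. Suppose that in every game it holds initially, is preserved by an iteration from any state satisfying it, and implies that the state's profile has exploitability at most $\epsilon(t)$. Then $\epsilon(T)$ obeys the bound of Theorem 2 whenever $1\le K\le T$ and $n\ge100(12T)^5$.*

*Proof.* Use the states as checkpoints, the predicate as Test, and $T'$ iterations as Run. □

## Matching Warm-Starting Algorithm

We now show that the tradeoff in Theorem 2 can be attained. Although the lower bound allows arbitrary checkpoints, a profile is enough, and one traversal suffices to test it.

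View a profile as a vector in $\mathbb R^{2n}$, and define

$$S=\begin{pmatrix}0&A\\-A^\top&0\end{pmatrix},\qquad \Phi(g)=\ln\sum_{i\le n}e^{g_i}+\ln\sum_{i>n}e^{g_i}.$$

One traversal multiplies a vector by $S$. We say that $\sigma$ *has weight* $\lambda\ge0$ if

$$\Phi(\lambda S\sigma)\le2\ln n.$$

This is Nesterov's (2005) excessive gap condition with entropy smoothing. A log-sum-exp is at least the largest of its arguments, so

$$\Phi(\lambda S\sigma)\ge\lambda\operatorname{gap}_A(\sigma)\ge0. \tag{2}$$

Thus a profile of weight $\lambda>0$ has exploitability at most $2\ln n/\lambda$. Since $\Phi$ is convex and $\Phi(0)=2\ln n$, it also has every smaller weight.

The following lemma shows that weight can be added to any profile, and that long runs add it faster.

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. Let $n\ge2$, and suppose we are given $\lambda$ and a profile of weight $\lambda$. A deterministic algorithm can find*

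*(a) a profile of weight $\lambda+1/960$, using 3 traversals;*

*(b) for any $\eta\ge1$, a profile of weight $\lambda+\frac12\eta^3\ln^2n$, using at most $C_0\eta^2\ln^2n$ traversals.*

Part (a) is a variant of the classical $O(1/T)$ methods (Nemirovski 2004; Nesterov 2005). Part (b) uses two ideas of Karmarkar, O'Carroll, and Sidford (2025; 2026). Step sizes adapt to the distance moved, and a failed step improves a model of the matrix in a weighted Frobenius norm. The extra requirement here is that the condition on the input must hold again at the output with no accumulated slack. We meet it with a potential that keeps an upper bound on each action's probability and can be initialized from the profile alone.

**Theorem 3.** *For all $n\ge2$ and $K\ge3$, there is a strategy-based warm-start scheme for $n\times n$ games with overhead $K$, whose test uses one traversal, and whose bound is*

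$$\epsilon(T)=O\!\left(\frac{\ln^2n}{T\sqrt K}\right).$$

*Proof.* Call one application of Lemma 1 a *block*. If $K\ge C_0\ln^2n$, use part (b) with $\eta=\sqrt{K/C_0}/\ln n$ and set $B=K$. Otherwise use part (a) and set $B=3$. In either case, a block takes at most $B\le K$ traversals and adds a weight $\Lambda$ with $\Lambda/B=\Omega(\sqrt K/\ln n)$.

Test accepts $\sigma$ at $T$ if it has weight $\Lambda\lceil T/B\rceil$. Every profile has weight 0, which gives condition 1. Run performs $\lceil(T+T')/B\rceil-\lceil T/B\rceil$ blocks, which gives condition 3. These take at most $B\lceil T'/B\rceil\le T'+K$ traversals. By (2), condition 2 holds with $\epsilon(T)=2B\ln n/(\Lambda T)$. □

## Conclusions and Future Research

For deterministic schemes in sufficiently large matrix games, and for $3\le K\le T$, we showed that the best bound compatible with lossless warm starting at overhead $K$ is $\tilde\Theta(1/(T\sqrt K))$. The classical rate $1/T$ and the optimal rate $T^{-3/2}$ are the two ends of this tradeoff. Untrusted data beyond the strategies improves the bound by at most logarithmic factors.

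Determinism of the test matters. A checkpoint could list all of a solver's queries and their claimed answers. One traversal at a Gaussian combination of the queries would then expose any false answer with probability one, in the manner of Freivalds (1977). This relies on storing the entire history. It would be interesting to know what randomized tests can achieve with checkpoints of $\tilde O(n)$ bits.

We have not optimized the logarithmic factors or the required size of the game. Theorem 3 counts only traversals and covers only matrix games. The best tradeoff in extensive-form games, as a function of the structure of the tree, remains to be determined.

## Appendix

### Lemma 2

Lemma 2 supplies the vectors from which the games in Theorem 1 are built. Property (c) is what limits the number of retired actions.

**Lemma 2.** *Let $n\ge100m^5$, $\ell=\ln n$, and $s=m^3$. For $t=1,\dots,m$, let a set $L_t\subseteq\{1,\dots,n\}$ and a subspace $W_t\subseteq\mathbb R^n$ be given as functions of $\xi_1,\dots,\xi_{t-1}$. Assume that always $L_1\supseteq L_2\supseteq\cdots$ and $\dim W_t\le2m$. Then there are vectors $\xi_t\in\mathbb R^n$, supported on $L_t$ and orthogonal to $W_t$, such that for every $t$:*

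*(a) $|L_t|-8m^2\le\|\xi_t\|^2\le n$;*

*(b) $\|\xi_t\|_\infty\le2\sqrt\ell$ and $\|\xi_1+\dots+\xi_t\|_\infty\le2\sqrt{m\ell}$;*

*(c) writing $b_i=(\xi_1(i),\dots,\xi_t(i))^\top$, any $2s$ distinct indices $i_1,j_1,\dots,i_s,j_s\in L_t$ satisfy*
$$\Big\|\sum_{r=1}^sb_{i_r}b_{j_r}^\top\Big\|_F\le14s\ell.$$

*Proof.* Draw $\gamma_1,\dots,\gamma_m$ independently and uniformly from $\{-1,1\}^n$. Let $\xi_t$ be the orthogonal projection of $\gamma_t$ onto the space of vectors supported on $L_t$ and orthogonal to $W_t$. We show that (a)–(c) hold with positive probability. Note that $\ell>4$.

*Property (a).* Let $\rho_t$ be the projection of $\gamma_t$ onto the space obtained from $W_t$ by zeroing the coordinates outside $L_t$. On $L_t$ we have $\xi_t=\gamma_t-\rho_t$, and $\|\xi_t\|^2=|L_t|-\|\rho_t\|^2$. Given the past, the mean of $\|\rho_t\|^2$ is the dimension of that space, which is at most $2m$. By Markov's inequality,

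$$\sum_{t=1}^m\|\rho_t\|^2\le8m^2 \tag{3}$$

except with probability at most $1/4$. This implies (a).

*Property (b).* Given the past, $\xi_t(i)$ is the inner product of $\gamma_t$ with a fixed vector of norm at most 1. Its conditional moment generating function at $\mu$ is therefore at most $e^{\mu^2/2}$. Iterating, that of a partial sum is at most $e^{m\mu^2/2}$. For fixed $t$ and $i$, each bound in (b) thus fails with probability at most $2e^{-2\ell}=2/n^2$. The total failure probability is at most $4m/n\le0.04$.

*Property (c).* Let $\Gamma_i=(\gamma_1(i),\dots,\gamma_m(i))^\top$. These are independent sign vectors. Fix an $m\times m$ matrix $C$ with $\|C\|_F=1$ and singular values $\varsigma_l$. For $i\ne j$, the inequality $\cosh x\le e^{x^2/2}$ lets us replace first $\Gamma_i$ and then $\Gamma_j$ by standard Gaussian vectors. This gives

$$\mathbb E\,e^{\Gamma_i^\top C\Gamma_j/2}\le\prod_l(1-\varsigma_l^2/4)^{-1/2}\le(3/4)^{-1/2}<1.2 .$$

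For $s$ disjoint pairs, independence yields

$$\Pr\Big[\sum_r\Gamma_{i_r}^\top C\,\Gamma_{j_r}>6s\ell\Big]\le1.2^s\,n^{-3s}.$$

The Frobenius unit sphere has a $\frac12$-net of size at most $5^{m^2}\le5^s$. The Frobenius norm of a matrix is at most twice its largest inner product with a point of this net. There are at most $n^{2s}$ lists of pairs. So, except with probability $(6/n)^s\le0.06$, every list satisfies

$$\Big\|\sum_r\Gamma_{i_r}\Gamma_{j_r}^\top\Big\|_F\le12s\ell.$$

This bound persists when the $\Gamma_i$ are truncated to their first $t$ coordinates.

For $i\in L_t$, let $d_i$ be the distance from $b_i$ to the truncated $\Gamma_i$. By (3), $\sum_id_i^2\le8m^2$. Replacing the truncated $\Gamma_i$ by the $b_i$ changes the sum of outer products, in Frobenius norm, by at most

$$\sum_r\Big(\sqrt m\,(d_{i_r}+d_{j_r})+d_{i_r}d_{j_r}\Big)\le\sqrt m\,\sqrt{16sm^2}+4m^2\le8s\le2s\ell.$$

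This gives (c). The three failure probabilities sum to less than 1. □

### Proof of Theorem 1

*Proof.* Let $\ell=\ln n$ and $s=m^3$, and set

$$\delta=\frac1{2\sqrt{m\ell}},\qquad\beta=\frac1{1000\,\ell\sqrt k},\qquad\theta=\frac1{m+1}.$$

Put $\xi_0=\mathbf 1/\delta$. The construction chooses one further vector $\xi_t$ per query. For $t\ge0$, define

$$f_t=\frac{n\,\xi_t}{\|\xi_t\|^2},\qquad q_t=\frac\delta n\sum_{r=0}^t\xi_r,$$

with $f_t=0$ if $\xi_t=0$. In particular, $f_0=\delta\mathbf 1$. The vector $q_t$ will be the strategy that exploits $y_t$.

Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$, and let $E_t=e_te_{t-1}^\top-e_{t-1}e_t^\top$. We maintain an $n\times n$ matrix $A$, an $(m+1)\times(m+1)$ matrix $D$, and a set $L$ of *live* actions. Initially both matrices are zero and all actions are live. During step $t$, let $F$ be the $n\times(m+1)$ matrix with columns $f_0,\dots,f_t,0,\dots,0$. Let $F_L$ be $F$ with the rows outside the current $L$ set to zero.

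Step $t$ proceeds as follows.

1. Receive $y_t$. Choose $\xi_t$ supported on $L_t:=L$ and orthogonal to
$$W_t:=\operatorname{span}\{\xi_0,\dots,\xi_{t-1},y_1,\dots,y_t\}.$$

2. Perform the *extension*
$$A\leftarrow A+\beta(f_tf_{t-1}^\top-f_{t-1}f_t^\top),\qquad D\leftarrow D+E_t.$$

3. Set $A_t=A$ and answer $a_t=A_ty_t$.

4. Perform $m+1$ *compressions*. In each one, use the current $L$ and $D$ to define
$$U=\operatorname{span}\big(\{F_L^\top q_t\}\cup\{F_L^\top y_r:\max\{0,t-k\}<r\le t\}\big).$$
Let $\Pi$ be the orthogonal projection onto $U+DU+\operatorname{span}\{e_t\}$, and let $G=\Pi D\Pi-D$. Update
$$A\leftarrow A+\theta\beta F_LGF_L^\top,\qquad D\leftarrow D+\theta G.$$

Extensions and compressions are both called *updates*. Immediately after every update, as long as there are live $i,j$ with $A_{ij}>1/2$, we *retire* the lexicographically first such pair by removing both actions from $L$.

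The matrix $\Pi D\Pi$ is a low-rank completion of the action of $D$ on $U$ that does not increase the operator norm, in the spirit of Parrott (1978).

The procedure is well defined for any choice of the $\xi_t$, and it determines $L_t$ and $W_t$ from $\xi_1,\dots,\xi_{t-1}$. We may therefore take the $\xi_t$ provided by Lemma 2.

By induction, $A$ and $D$ are skew-symmetric, and during step $t$ the matrix $D$ is supported on the indices $0,\dots,t$. Moreover,

$$A_{ij}=\beta\,(FDF^\top)_{ij}\qquad\text{for all live }i,j. \tag{4}$$

**Recent answers are preserved.** In a compression, every $u\in U$ satisfies $\Pi u=u$ and $\Pi Du=Du$, so $Gu=0$. Hence a compression in step $t$ preserves $Aq_t$, and it preserves $Ay_r$ for $t-k<r\le t$. The extension in step $t$ preserves $Ay_r$ for every $r<t$, because both $f_t$ and $f_{t-1}$ are orthogonal to $y_r$. Together these prove (i).

**The matrix $D$ stays small.** We show that at all times

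$$\|D\|\le2,\qquad\|D\|_F\le8\sqrt k. \tag{5}$$

Let $H=\sum_{r=t+1}^mE_r$, where $t$ is the number of extensions performed so far. We claim that $\|D+H\|\le2$. Initially $D+H$ is the difference of two shift matrices, so the claim holds. An extension does not change $D+H$.

For a compression, the range of $\Pi$ lies in $\operatorname{span}\{e_0,\dots,e_t\}$. Thus $\Pi'=\Pi+\sum_{r>t}e_re_r^\top$ is an orthogonal projection. It fixes $e_t,\dots,e_m$, so

$$\Pi'(D+H)\Pi'=\Pi D\Pi+H.$$

The compression replaces $D+H$ by a convex combination of itself and this matrix, which proves the claim. The principal submatrix of $D+H$ on $0,\dots,t$ equals that of $D$, so $\|D\|\le2$.

Since $\Pi$ has rank at most $2k+3$, we get $\|\Pi D\Pi\|_F\le\varphi:=2\sqrt{2k+3}$. A compression therefore multiplies the excess $(\|D\|_F-\varphi)_+$ by at most $1-\theta$. The $m+1$ compressions of a step multiply it by at most $1/2$. An extension adds at most $\sqrt2$ to it. By induction, the excess is at most $\sqrt2$ at the end of each step and at most $2\sqrt2$ throughout. Since $\varphi+2\sqrt2\le8\sqrt k$, (5) follows.

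**Few actions are retired.** We show by induction over the updates that each is followed by the retirement of fewer than $s$ pairs.

Consider an update in step $t$, and assume this for all earlier updates. There are at most $m(m+2)\le3m^2$ updates in total, so at most $6m^5$ actions have been retired. By Lemma 2(a), $\|\xi_r\|^2\ge n-14m^5\ge n/2$ for $1\le r\le t$. Together with Lemma 2(b), this gives

$$\nu_r:=\frac n{\|\xi_r\|^2}\in[1,2],\qquad\|f_r\|_\infty\le4\sqrt\ell. \tag{6}$$

The second bound also holds for $f_0$.

Let $N:\mathbb R^t\to\mathbb R^{m+1}$ send the $r$th unit vector to $\nu_re_r$. Row $i$ of $F$, written as a column, is $\delta e_0+Nb_i$. We have $\|N\|\le2$ and $\|Nb_i\|\le4\sqrt{m\ell}$. Expand (4), using $e_0^\top De_0=0$. Each of the two cross terms is at most $\delta\cdot2\cdot4\sqrt{m\ell}=4$. So for live $i,j$,

$$A_{ij}\le\beta\,\big(b_i^\top N^\top DN\,b_j+8\big).$$

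Suppose that at least $s$ pairs are retired after this update, and consider the first $s$ of them. They are disjoint and lie in $L_t$. Neither $A$ nor $D$ changes while they are retired. By (5), $\|N^\top DN\|_F\le32\sqrt k$. Lemma 2(c) then gives

$$\frac s2<\sum_{r=1}^sA_{i_rj_r}\le\beta\big(32\sqrt k\cdot14s\ell+8s\big)\le450\,\beta s\ell\sqrt k=0.45\,s,$$

a contradiction. This completes the induction, and (6) holds throughout.

**Payoffs are bounded.** By (6), an extension changes any entry of $A$ by at most $32\beta\ell<1/4$. Each row of $F$ has squared norm at most $16\ell(m+1)$, and $\|G\|\le4$. So a compression changes any entry by at most

$$\theta\beta\cdot4\cdot16\ell(m+1)=64\beta\ell<1/4.$$

Just before an update, the retirement rule and skew-symmetry give $|A_{ij}|\le1/2$ for all live $i,j$. Hence $|A_{ij}|\le3/4$ up to the moment when the first of $i$ and $j$ is retired.

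Say that $i$ is retired during step $t$. Later compressions do not affect row or column $i$. Also $f_r(i)=0$ for all $r>t$, so the only later extension that can affect them is the one in step $t+1$. Thus $|A_{ij}|\le1$ at all times, and every $A_t$ is a game.

**Every queried strategy is exploitable.** The vectors $\xi_0,\dots,\xi_m$ are nonzero and pairwise orthogonal. Hence $\mathbf 1^\top q_t=1$, and $f_r^\top q_t=\delta$ for all $r\le t$. Also $nq_t=\mathbf 1+\delta(\xi_1+\dots+\xi_t)$, which is nonnegative by Lemma 2(b). So $q_t$ is a strategy.

We claim that, from the extension in step $t$ until the end of that step,

$$Aq_t=\beta\delta\,(f_t-f_0). \tag{7}$$

The identity holds for $t=0$ with $A=0$. Let $A$ be the matrix just before extension $t$. It is the sum of the earlier updates. Each of them annihilates $\xi_t$, because $\xi_t$ is orthogonal to $f_0,\dots,f_{t-1}$ and its support lies in every earlier live set. Hence $A\xi_t=0$, and

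$$A_tq_t=Aq_{t-1}+\beta\delta\,(f_t-f_{t-1})=\beta\delta\,(f_t-f_0).$$

The compressions preserve $Aq_t$, so (7) follows by induction.

Now suppose that $y_t$ is a strategy. Using skew-symmetry, (7), and $f_t^\top y_t=0$, we obtain

$$\max_i\,(A_ty_t)_i\ge q_t^\top A_ty_t=-y_t^\top A_tq_t=\beta\delta\,f_0^\top y_t=\beta\delta^2=\frac1{4000\,m\sqrt k\,\ell^2}.$$

This proves (ii). □

### Proof of Lemma 1

*Proof.* Let $\ell=\ln n$ and $\kappa=1/240$. Logarithms and square roots of vectors are taken coordinatewise. The gradient $\nabla\Phi(g)$ is the profile in which each player chooses action $i$ with probability proportional to $e^{g_i}$. For a positive $w\in\mathbb R^{2n}$, a vector $v$, and a matrix $M$, write

$$\|v\|_w^2=\sum_iw_iv_i^2,\qquad\|M\|_w^2=\sum_{i,j}w_iw_jM_{ij}^2.$$

**The potential.** For a nonnegative multiple $Z$ of a profile, define

$$P(Z,w)=\Phi(SZ-\ln w)+\|w\|_1.$$

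Over either player's actions, the Cauchy–Schwarz inequality gives $(\sum e^{g_i/2})^2\le(\sum e^{g_i}/w_i)(\sum w_i)$. Also $x-\ln x\ge\max\{1,x/2\}$ for $x>0$. Therefore

$$P(Z,w)\ge2\,\Phi(SZ/2)+\max\{2,\ \|w\|_1/2\}. \tag{8}$$

Given $\sigma$ of weight $\lambda$, we compute $S\sigma$ with one traversal and set $Z=2\lambda\sigma$ and $w=\nabla\Phi(\lambda S\sigma)$. Then

$$P(Z,w)=2\,\Phi(\lambda S\sigma)+2\le4\ell+2.$$

The algorithm will never increase $P$. So, by (2) and (8), we always have $P\ge0$ and $\|w\|_1\le8\ell+4$. Furthermore, whenever $Z=2\lambda'\sigma'$ for a profile $\sigma'$, (8) shows that $\sigma'$ has weight $\lambda'$. It remains to enlarge $Z$.

**The algorithm.** Let $\mathcal M$ be the set of skew-symmetric $2n\times2n$ matrices with entries in $[-1,1]$. We keep a model $M\in\mathcal M$, initially zero. To *learn* a vector $v$, we compute $Sv$ and replace $M$ by its $\|\cdot\|_w$-projection onto $\{M'\in\mathcal M:M'v=Sv\}$. This set is closed and convex, and it contains $S$.

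Given a parameter $\eta>0$, one step is as follows.

1. Replace $w$ by a minimizer of $P(Z,\cdot)$ over $\{w':w'\ge w\}$. One exists by (8). Set $p=\nabla\Phi(SZ-\ln w)$ and learn $p$. At the minimizer, $\partial P/\partial w_i=1-p_i/w_i$ is nonnegative, so $p\le w$.

2. For a profile $z$, let $h(z)=\|\sqrt z-\sqrt p\|$ and $\tau(z)=\min\{\eta,\kappa/h(z)\}$, with $\tau(p)=\eta$. Find a profile $z$ such that
$$z=\nabla\Phi\big(\ln p+\tau(z)Mz\big).$$
One exists by Brouwer's theorem, and finding it takes no traversals. Write $h=h(z)$ and $\tau=\tau(z)$, and compute $Sz$.

3. If $\Phi(\ln p+\tau Sz)\le-h^2/2$, the step *succeeds* and we set $Z\leftarrow Z+\tau z$. Otherwise it *fails*. In that case, let $I=\{i:z_i\le4p_i\}$, and learn the vector $v$ that equals $z-p$ on $I$ and is zero elsewhere.

Ties are broken by any fixed rule. The product $SZ$ is always known from earlier traversals. A successful step uses two traversals and a failed step uses three. Since

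$$P(Z+\tau z,w)-P(Z,w)=\Phi(\ln p+\tau Sz),$$

a successful step lowers $P$ by at least $h^2/2$.

**The error of a step.** Let $u=z-p$ and $d=(S-M)z$, where $M$ is the model used in item 2. Because $Mp=Sp$, we have $d=(S-M)u$. By Cauchy–Schwarz, $\|u\|_1\le h\|\sqrt z+\sqrt p\|\le3h$. So $\|d\|_\infty\le6h$ and $\tau\|d\|_\infty\le1$.

The fixed-point equation and $z^\top Mz=0$ give

$$\Phi(\ln p+\tau Mz)=-\sum_iz_i\ln(z_i/p_i)\le-h^2,$$

since relative entropy is at least $\sum_i(\sqrt{z_i}-\sqrt{p_i})^2$. They also give

$$\Phi(\ln p+\tau Sz)=\Phi(\ln p+\tau Mz)+\Phi(\ln z+\tau d).$$

Now use $e^x\le1+x+x^2$ for $|x|\le1$, then $\ln(1+x)\le x$, and finally $z^\top d=0$. We obtain

$$\Phi(\ln p+\tau Sz)\le-h^2+\tau^2\|d\|_z^2. \tag{9}$$

**Part (a).** Take $\eta=1/480$. Since $h\le2$, we have $\tau=\eta$. Since $\|d\|_z^2\le72h^2$, (9) shows that the first step succeeds. It adds weight $\eta/2=1/960$. Including the computation of $S\sigma$, three traversals were used.

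**A failed step improves the model.** If a step fails, then (9) gives $\|d\|_z>0.7h/\tau$. In particular $d\ne0$, so $h>0$.

For $i\notin I$, we have $0<u_i\le z_i\le4(\sqrt{z_i}-\sqrt{p_i})^2$. For $i\in I$, we have $\sqrt{z_i}+\sqrt{p_i}\le3\sqrt{p_i}$. Hence

$$\|u-v\|_1\le\sum_{i\notin I}z_i\le4h^2,\qquad\sum_i\frac{v_i^2}{p_i}\le9h^2. \tag{10}$$

Split $d$ into three parts: its restriction to the complement of $I$, the restriction of $(S-M)(u-v)$ to $I$, and the restriction of $(S-M)v$ to $I$. Bounding these in turn,

$$\|d\|_z\le2h\cdot6h+\sqrt2\cdot8h^2+2\|(S-M)v\|_p\le24h^2+2\|(S-M)v\|_p.$$

Since $\tau h\le\kappa$, we have $24h^2\le0.1h/\tau$. Thus $\|(S-M)v\|_p>0.3h/\tau$.

Let $M'$ be the model after learning $v$. By Cauchy–Schwarz in each row, (10), and $p\le w$,

$$\|(S-M)v\|_p=\|(M'-M)v\|_p\le3h\,\|M'-M\|_w.$$

So $\|M'-M\|_w\ge1/(10\eta)$. The Pythagorean inequality for projections onto convex sets now gives

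$$\|S-M'\|_w^2\le\|S-M\|_w^2-\frac1{100\eta^2}. \tag{11}$$

**Part (b).** Run until $\lceil\eta^2\ell^2\rceil$ steps have succeeded with $\tau=\eta$. These steps add weight at least $\eta^3\ell^2/2$. We bound the number of other steps.

A successful step with $\tau<\eta$ has $h>\kappa/\eta$, so it lowers $P$ by at least $\kappa^2/(2\eta^2)$. Since $0\le P\le4\ell+2$, there are $O(\eta^2\ell)$ such steps.

For the failed steps, consider

$$Q=\sum_{i,j}w_iw_j\big(4-(S-M)_{ij}^2\big)=4\|w\|_1^2-\|S-M\|_w^2.$$

Every summand is nonnegative, so raising $w$ cannot decrease $Q$. Learning a vector cannot decrease it either. By (11), each failed step increases $Q$ by at least $1/(100\eta^2)$. Since $0\le Q\le4(8\ell+4)^2$, there are $O(\eta^2\ell^2)$ failed steps.

As $\eta\ge1$ and $\ell\ge\ln2$, the total number of traversals is at most $C_0\eta^2\ell^2$ for an absolute constant $C_0$. □
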